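\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{Hyperplane Distance Medians by Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hyperplane distance depth (HDD) of a point is its total distance to the hyperplanes spanned by a set of $n$ points in $\R^d$. Durocher and Mashghdoust showed that a point minimizing this sum can be found in $O(dn^{d^2}\log n)$ time. We prove their theorem by a short induction that eliminates one variable at a time. The only fact it uses is that a weighted median minimizes a weighted sum of distances on a line. The proof covers degenerate inputs, and its constant does not depend on $d$. We also give a self-contained proof of their companion theorem on $O(d\log n)$-time depth queries.
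\end{abstract}

\section{Introduction}

A median of a list of numbers minimizes the sum of the distances to those numbers. In higher dimensions the numbers can be replaced by points, which gives the Fermat--Weber median, or by the hyperplanes that the points span. The second choice keeps the sum piecewise linear, and so allows exact computation.

In 2024, Durocher and Mashghdoust \cite{dm} studied this choice under the name \emph{hyperplane distance depth}. Our main subject is their theorem that a median can be computed in $O(dn^{d^2}\log n)$ time \cite[Theorem 12]{dm}. Their proof has three parts. It shows that the depth is convex. It argues by repeated differentiation that a median lies at a vertex of the hyperplane arrangement. It then enumerates the lines of the arrangement and runs a binary search along each, evaluating the depth at every probe.

All three parts can be replaced by one fact about one variable. If all coordinates but the last are fixed, the best value of the last is a weighted median, and hence a root of one of the summands. So we substitute each root in turn and recurse. When one variable remains, the same fact gives the answer. The whole proof consists of Sections~\ref{sec:results} and~\ref{sec:median}, and it needs no structural theorem about arrangements.

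The other result announced in the abstract of \cite{dm} concerns depth queries \cite[Theorem 11]{dm}, and rests on a cited point-location structure. Section~\ref{sec:query} proves it directly, with the same space bound and less preprocessing. The median theorem does not depend on that section.

\section{Related Work}\label{sec:related}

Finding an HDD median is an instance of an old fitting problem.

\begin{definition}[Least Absolute Deviations \cite{bs}]
Given affine functions $f_1,\dots,f_N$ on $\R^d$, the \emph{least absolute deviations} problem asks for a point that minimizes $\sum_i|f_i|$.
\end{definition}

The solution for $d=1$ by a weighted median goes back to Boscovich and Laplace, and the existence of an optimal vertex in the full-rank case is also classical; see \cite{bs}. The methods closest to ours are those of Karst \cite{karst} and Wesolowsky \cite{wes} for two variables, which force one residual to vanish and take a weighted median. The Oja median has an objective of the same form, and Ronkainen, Oja and Orponen \cite{roo} compute it by searching along lines of the arrangement. Eliminating a variable by substituting roots is standard in linear quantifier elimination \cite{weis}. We claim none of these ingredients, only their use in a shorter proof.

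For fixed $d$, Zemel \cite{zemel} solves the problem in $O(N)$ time using Megiddo's multidimensional search \cite{meg}. This gives an HDD median in $O(n^d)$ time. That algorithm is faster than both ours and that of \cite{dm}, but its proof is considerably more involved.

\begin{definition}[Cutting \cite{cf90,chazelle}]
A hyperplane \emph{crosses} a set that has points strictly on both of its sides. A \emph{cutting} for a list of hyperplanes is a subdivision of a region into simplices, each crossed by at most a prescribed number of the hyperplanes.
\end{definition}

Clarkson \cite{clarkson} located points in arrangements by recursive random sampling, and Chazelle and Friedman \cite{cf90} derandomized such sampling. The query theorem of \cite{dm} invokes their later structure \cite{cf94}. Section~\ref{sec:query} instead follows Chazelle's hierarchical cuttings \cite{chazelle}, including his idea of counting the vertices inside each simplex. Chazelle attains $O(N^d)$ preprocessing time. The larger time allowed here lets us omit his $\eps$-approximations and use the method of conditional expectations directly.

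\section{Results}\label{sec:results}

We first write the depth as a sum of absolute values, and then prove the one property of such sums that the median algorithm needs.

\subsection{Definition}

\begin{definition}[Hyperplane Distance Depth \cite{dm}]
Let $P$ be a set of $n\ge 2$ points in $\R^d$, and let $H_P$ list the hyperplanes spanned by the affinely independent $d$-subsets of $P$. The \emph{HDD} of $q\in\R^d$ is $D_P(q)=\sum_{h\in H_P}\dist(q,h)$. An \emph{HDD median} is a point that minimizes $D_P$.
\end{definition}

Write each hyperplane as $f_i=0$, where $f_i$ is affine with a gradient of length one. Then
\begin{equation}\label{eq:sum}
D_P=|f_1|+\dots+|f_N|,\qquad 2\le N\le n^d,
\end{equation}
where we add zero functions if needed to make $N\ge2$. Gaussian elimination finds the $f_i$ in $O\bigl(d^3\binom nd\bigr)=O(n^d)$ time. As usual, arithmetic operations, comparisons and square roots of real numbers have unit cost.

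From here on the $f_i$ are arbitrary affine functions. In particular, the proofs apply whether a repeated hyperplane is counted once or with multiplicity.

\subsection{Properties}

\begin{theorem}[Weighted median; classical]\label{thm:wm}
Let $\varphi(t)=\sum_{i=1}^N|a_it+b_i|$, where some $a_i\ne0$. One of the roots $t_i=-b_i/a_i$, $a_i\ne0$, minimizes $\varphi$ over $\R$, and such a root can be found in $O(N\log N)$ time.
\end{theorem}

\begin{proof}
Give $t_i$ the weight $|a_i|$. Sort the roots, and let $t^*$ be the first at which the running weight reaches half of the total. Up to a constant, $\varphi(t)=\sum_{a_i\ne0}|a_i|\,|t-t_i|$. Away from the roots, the slope of this continuous function is the weight to the left of $t$ minus the weight to the right. This is negative for $t<t^*$ and nonnegative for $t>t^*$.
\end{proof}

\section{Algorithms}

We describe two deterministic algorithms, one that finds a median and one that answers depth queries.

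\subsection{Finding an HDD Median}\label{sec:median}

We minimize any sum $F$ of $N$ absolute values of affine functions on $\R^k$ by induction on $k$. Separate the last variable:
\[
F(y,t)=\sum_{i=1}^N|a_it+b_i(y)|,\qquad y\in\R^{k-1},\ t\in\R .
\]
If every $a_i$ is zero, set $t=0$ and continue with the remaining variables, if any. Otherwise, if $k=1$, apply Theorem~\ref{thm:wm}. If $k>1$, then for each $i$ with $a_i\ne0$ substitute the root $t_i(y)=-b_i(y)/a_i$ for $t$. Since $t_i$ is affine, $F(y,t_i(y))$ is a sum of the same kind in $k-1$ variables. Find a minimizer $y_i$ of it recursively, and return the best of the points $(y_i,t_i(y_i))$.

To see that this is correct, take any $(y,t)$. Theorem~\ref{thm:wm}, applied with $y$ fixed, gives an $i$ with $a_i\neq 0$ such that
\[
F(y,t)\ \ge\ F(y,t_i(y))\ \ge\ F(y_i,t_i(y_i)).
\]

Each substitution, and each evaluation of a candidate, takes $O(kN)$ time. So, for an absolute constant $c$, the running times satisfy $T_1\le cN\log N$ and $T_k\le N(T_{k-1}+ckN)$. Dividing by $N^k$ and summing gives
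\[
\frac{T_d}{N^d}\le c\log N+c\sum_{k\ge2}kN^{2-k}\le c(\log N+6).
\]
Taking $F=D_P$ and $N\le n^d$, we obtain the main theorem.

\begin{theorem}[{\cite[Theorem 12]{dm}}]\label{thm:median}
An HDD median of any $n$ points in $\R^d$ can be computed in $O(dn^{d^2}\log n)$ time. The implied constant is independent of $d$.
\end{theorem}

\subsection{HDD Query Algorithm}\label{sec:query}

In this section $d$ is fixed and implied constants may depend on it, as they do in the point-location bound used in \cite{dm}. On a simplex that the hyperplane $f_i=0$ does not cross, $|f_i|$ is affine. We therefore subdivide repeatedly until only a constant number of hyperplanes cross each simplex.

Let $s$ be a large integer constant, and put $\eps=s^{-d}$ and $r=s^{d+1}$. One subdivision step is the following version of Chazelle's construction \cite{chazelle}.

\begin{theorem}\label{thm:cut}
There is a constant $C\ge1$, depending only on $d$, such that the following holds for every sufficiently large $s$. Let $\Delta$ be a $d$-simplex, let $m>r$, and let $H$ be a list of at most $m$ hyperplanes. Let $v$ be the number of $d$-subsets of $H$ whose intersection is a single point interior to $\Delta$. In $O(m^{2d+1})$ time we can subdivide $\Delta$ into at most
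\[
C\bigl(r^{d-1}+(r/m)^dv\bigr)
\]
closed $d$-simplices with disjoint interiors, each crossed by at most $\eps m$ members of $H$.
\end{theorem}

\begin{proof}
\emph{Choosing a sample.}
Let $B$ list the $d+1$ facet hyperplanes of $\Delta$. A \emph{basis} is a $d$-subset of $H\cup B$ whose intersection is a single point. A pair of bases is \emph{heavy} if more than $\eps m/d^2$ members of $H$ cross the segment joining their points. For $R\subseteq H$, let $X$ count the heavy pairs that lie in $R\cup B$ and whose segment is crossed by no member of $R$. Let $Y$ count those of the $v$ subsets that lie in $R$.

Put each member of $H$ in $R$ independently with probability $p=r/m$. For $0\le j\le2d$, there are $O(m^j)$ heavy pairs that use exactly $j$ members of $H$. Each contributes to $X$ with probability at most $p^j(1-p)^{\eps m/d^2}\le p^je^{-s/d^2}$. Hence $\E X=O(r^{2d}e^{-s/d^2})$, which is less than $1/4$ for large $s$. Since $\E|R|\le r$ and $\E Y=p^dv$, the variable
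\[
Z=X+\frac{|R|}{4r}+\frac{Y}{4p^dv+1}
\]
has expectation less than $1$. Decide the members of $H$ one at a time, never increasing the conditional expectation of $Z$. The resulting $R$ has $Z<1$, so
\[
X=0,\qquad |R|<4r,\qquad Y<4p^dv+1 .
\]

For the running time, note that $Z$ is a linear combination of $O(m^{2d})$ indicators, each requiring certain hyperplanes to be in $R$ and certain hyperplanes to be out. Each indicator is written down in $O(m)$ time, and each decision multiplies its conditional probability by $0$, $1$, $1/p$ or $1/(1-p)$. The total time is $O(m^{2d+1})$.

\emph{Subdividing.}
The hyperplanes of $R$ cut $\Delta$ into convex cells. Triangulate each cell by joining one of its vertices to the recursively triangulated facets that miss that vertex. This takes constant time, since $|R|<4r$. An edge of a resulting simplex joins the points of two bases in $R\cup B$, and no member of $R$ crosses it. As $X=0$, at most $\eps m/d^2$ members of $H$ cross it. A hyperplane that crosses a simplex crosses one of its $\binom{d+1}2\le d^2$ edges, so at most $\eps m$ cross each simplex.

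\emph{Counting.}
Distinct simplices arise from distinct chains $G_d\supset\dots\supset G_0$, where $G_d$ is a cell and $G_k$ is a $k$-face of it. For $1\le k\le d$ choose $h_k\in R\cup B$ that contains $G_{k-1}$ but not $G_k$, taking it from $B$ when possible. The affine hull of $G_{k-1}$ is then $h_k\cap\dots\cap h_d$. Given $G_{k-1}$ and the affine hull of $G_k$, there are at most two choices for $G_k$, one on each side. So each tuple $(h_1,\dots,h_d)$ comes from at most $2^d$ chains.

There are $O(r^{d-1})$ tuples that use a member of $B$. In any other tuple $G_0$ is interior to $\Delta$, because a member of $B$ through $G_0$ would have been available for some $k$. So there are at most $d!\,Y$ other tuples, and the bound follows.
\end{proof}

We first handle queries in the simplex $\Delta_0=\{x\ge0:\sum_jx_j\le1\}$, for any sum of the form~\eqref{eq:sum}. Fix a sufficiently large $s\ge2C$. Let $m_k=\eps^kN$, and let $L=O(\log N)$ be the first index with $m_L\le r$. Build a tree of depth $L$, rooted at $\Delta_0$, in which each simplex at depth $k$ is crossed by at most $m_k$ of the hyperplanes. For $k<L$, its children come from Theorem~\ref{thm:cut}, applied to those hyperplanes with $m=m_k$. There are $O(1)$ children, because $v\le m^d$.

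At each leaf, store the at most $r$ functions $f_i$ that change sign there, together with the affine function that equals the sum of the other $|f_i|$ on that leaf. A query descends through simplices that contain the query point and evaluates these functions at the leaf. This takes $O(\log N)$ time.

Let $K_k$ be the number of simplices at depth $k$. Their interiors are disjoint, so their values of $v$ sum to at most $N^d$. Thus $K_{k+1}\le Cr^{d-1}K_k+Cr^d\eps^{-kd}$. For $u_k=\eps^{kd}K_k$ this says
\[
u_{k+1}\le (C/s)\,u_k+Cs^d\le u_k/2+Cs^d,
\]
so $K_k=O(\eps^{-kd})$. Since $m_L>1$, the tree has size $O(N^d)$. The subdivisions take $\sum_kO(K_km_k^{2d+1})=O(N^{2d+1})$ time. Scanning all $N$ functions at every node supplies the crossing lists and the leaf data in a further $O(N^{d+1})$ time.

Finally, let $q\in\R^d$ be arbitrary. Choose signs $\sigma_j=\pm1$ with $\sigma_jq_j\ge0$, and put $\lambda=1+\|q\|_1$ and $x_j=\sigma_jq_j/\lambda$. Then $x\in\Delta_0$, and every affine function satisfies
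\[
w\cdot q+b=\lambda\Bigl(\sum_j\sigma_jw_jx_j+b\Bigl(1-\sum_jx_j\Bigr)\Bigr).
\]
So $D_P(q)=\lambda F_\sigma(x)$, where $F_\sigma$ is a sum of $N$ absolute values of affine functions that depends only on $P$ and $\sigma$. We build one tree for each of the $2^d$ sign vectors. With $N\le n^d$, this yields \cite[Theorem 11]{dm}, with preprocessing exponent $2d^2+d$ in place of $2d^2+2d$.

\begin{theorem}\label{thm:query}
For fixed $d$, any set $P$ of $n$ points in $\R^d$ can be preprocessed in $O(n^{2d^2+d})$ time into a structure of size $O(n^{d^2})$ that returns $D_P(q)$ in $O(d\log n)$ time for every $q\in\R^d$.
\end{theorem}

\section{Discussion and Possible Directions for Future Research}

The vertex property on which the algorithm of \cite{dm} is based is a by-product of Section~\ref{sec:median}. If the normals of $H_P$ span $\R^d$, then the case in which every $a_i$ vanishes never arises. Each of the $d$ steps imposes a new independent equation $f_i=0$, and so the median returned is a vertex. The property holds for some median, but not for every median: if $P$ is the vertex set of an equilateral triangle, then every point of the triangle is a median.

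The logarithm in Theorem~\ref{thm:median} comes only from sorting. A weighted median of $N$ numbers can be found in $O(N)$ worst-case time \cite[Problem 9-2]{clrs}, and with that subroutine the same recursion takes $O(n^{d^2})$ time.

Our aim has been short proofs, and for fixed $d$ the methods of \cite{zemel,chazelle} remain faster. It would be interesting to find a proof of the $O(n^d)$ median bound that is as short as Section~\ref{sec:median}. Also, none of the arguments here uses the fact that the hyperplanes are spanned by only $n$ points. We do not know whether this fact allows an exact median to be found in $o(n^d)$ time when $d\ge2$.

\end{document}
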